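\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nul}{\operatorname{nul}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Stable phase retrieval with a fixed support\\ up to half of the unit cell}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A count of equations and unknowns suggests that phase retrieval with a known support is well posed when the support fills a fraction $\sigma<1/2$ of the unit cell. We prove this, with stability that is uniform in the size of the grid, for objects with independent voxel values in a fixed envelope in two or more dimensions. No masks or reference waves are used, and the autocorrelation may be fully aliased. For a broad class of nonnegative voxel distributions, every nonnegative object in the envelope that nearly fits the Fourier moduli is close to the true object, up to translation and inversion. For $\sigma>1/2$ and distributions with a bounded density there are distant objects that fit exactly. Without positivity, the only approximate ambiguities below $1/2$ are slow phase modulations and twin domains. Initial phases of any positive figure of merit remove them, and the object is then recovered to any fixed accuracy in $O(N\log N)$ operations. The proof uses the fixed points of the difference map to show that a stationary band-limited Gaussian field is determined, up to a phase and a twin, by its modulus on the lattice.
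\end{abstract}

\section{Introduction}

A diffraction experiment on a grid of $N$ voxels supplies about $N/2$ independent Fourier moduli of a real object. If the object is confined to a known fraction $\sigma$ of the voxels, the data outnumber the unknowns when $\sigma<1/2$. In imaging this is the oversampling criterion of Miao, Sayre and Chapman \cite{msc}. In crystallography it is the rule that a solvent content above 50\% should determine the phases \cite{em,ma}, although direct phasing has needed considerably more solvent in practice \cite{km}.

Elser \cite{elser} adopted this criterion in his study of the difference map, and asked how far the tangent spaces of the two constraints behave like randomly oriented subspaces. He argued that they do for atomic supports. For the \emph{fixed support ensemble}, in which independent voxel values fill a given envelope, he found corrections that survive as $N\to\infty$. They come from correlations between neighbouring Fourier samples. Random matrix theory therefore gives no reason to trust the count in the very ensemble to which it is usually applied.

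The rigorous results known to us are far from the criterion. Generic uniqueness in two or more dimensions is classical when the autocorrelation is not aliased \cite{bs,hayes}, which for a box means $\sigma\le 2^{-d}$. Generic uniqueness up to $1/2$ was conjectured for sparse signals in \cite{be}, and proved for sparsity in a generic basis in \cite{es}. Statements of this algebraic kind give no tolerance to noise, and Barnett, Epstein, Greengard and Magland \cite{begm} showed that the problem can be severely ill conditioned even without aliasing. Zhang and Zhang \cite{zz} recently proved global Lipschitz stability for nonnegative signals on random supports of size $O(\sqrt N)$.

The main result of this paper is that $1/2$ is the threshold for \emph{global stability, uniformly in $N$}, in the fixed support ensemble. The noise may be chosen adversarially, and its relative size need not decrease with $N$. The envelope may be a box or ball of any volume below $1/2$, or a curved region that wraps around the cell. For a cube in three dimensions, any oversampling factor above $2^{1/3}$ along each axis suffices.

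The correlations found by Elser are the starting point. Near a typical Fourier sample the transform looks like a stationary Gaussian field, whose covariance is the transform of the envelope. We study this field with a dimension theory in which subspaces have a dimension per lattice site. Any competing solution must share the fixed points of the linearized difference map. At a random fixed point the curvature of the modulus constraint is nondegenerate, and this forces the competitor to be trivial. The plan is modelled on stress matrices in generic global rigidity \cite{connelly,ght}, and on the use of tangent hyperplanes to prove identifiability in algebraic geometry \cite{cc}. The work lies in carrying it out on an infinite lattice, where its conclusion is strong enough to give uniform stability.

Section 2 defines the ensemble and states the theorems. Section 3 develops the linear algebra of stationary operators. The curvature at fixed points is analysed in Section 4, and uniqueness on the infinite lattice is proved in Section 5. Section 6 returns to finite grids. Section 7 treats $\sigma>1/2$ and lists what remains open.

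\section{The fixed support ensemble}

Write $e(t)=\exp(2\pi it)$. The unit cell is the torus $\TT^d=\RR^d/\ZZ^d$. The \emph{envelope} $\Omega\subset\TT^d$ is a nonempty open set whose boundary has measure zero. Put
\[
\Sigma_q=\int_\Omega e(q\cdot r)\,dr\quad(q\in\ZZ^d),\qquad \sigma=\Sigma_0 .
\]
We call $\Omega$ \emph{admissible} if $d\ge2$ and the set $\{q:\Sigma_q\ne0\}$
\begin{itemize}
\item[(A1)] generates $\ZZ^d$, and
\item[(A2)] is not contained in finitely many lines through the origin.
\end{itemize}
Condition (A1) says that $\Omega$ has no translation symmetry, so that the cell is primitive. Condition (A2) excludes one dimensional problems in disguise. If it fails for the lines $\RR k_1,\dots,\RR k_m$, then $\partial_{v_1}\cdots\partial_{v_m}1_\Omega=0$ for all $v_j\perp k_j$. No nonzero compactly supported function on $\RR^d$ solves such an equation with nonzero $v_j$. Neither does a function that jumps across a smooth surface with nonconstant normal. Thus every connected body whose closure embeds in the cell is admissible. So is every envelope that satisfies (A1) and jumps across a smooth curved piece of boundary.

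The grid is $\prod_i(\ZZ_{m_i}/m_i)\subset\TT^d$, with $N=m_1\cdots m_d$ points. The limit $N\to\infty$ always means $\min_i m_i\to\infty$. The support $S$ is the set of grid points in $\Omega$. The object $\rho$ vanishes off $S$, and its values on $S$ are independent with a fixed law $\nu$ on $\RR$, of mean $\mu$ and variance $1$. Its transform is
\[
\hat\rho_q=(\mathcal F\rho)_q=N^{-1/2}\sum_r\rho_r\,e(q\cdot r),
\]
a periodic function of $q\in\ZZ^d$. On either grid we use the norms $\|x\|^2=N^{-1}\sum|x|^2$ and $\|x\|_1=N^{-1}\sum|x|$, the sums being over one period. The \emph{trivial associates} of $\rho$ are the $2N$ objects $r\mapsto\rho_{t\pm r}$.

\begin{theorem}\label{t:main}
Let $\Omega$ be admissible with $\sigma<1/2$. Suppose that $\nu$ is carried by $[0,\infty)$, that $0$ lies in its support, and that $\nu((2\mu,\infty))>0$. For every $\epsilon>0$ there is a $\delta>0$, independent of $N$, such that the following holds with probability tending to one. Every nonnegative $\rho'$ that vanishes off $S$ and satisfies
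\begin{equation}\label{fit}
\bigl\|\,|\hat\rho'|-|\hat\rho|\,\bigr\|\le\delta
\end{equation}
lies within distance $\epsilon$ of a trivial associate of $\rho$.
\end{theorem}

In particular, a least squares fit under the support and positivity constraints is accurate to $\epsilon$ for every error of size $\delta/2$ in the moduli. Suitably scaled, the exponential, half-normal and Poisson laws are allowed, as are binary voxels with occupancy below $1/2$. The last hypothesis on $\nu$ excludes the complementary object $2\mu1_S-\rho$, which would otherwise be a nonnegative approximate solution.

\begin{theorem}\label{t:converse}
Let $\sigma>1/2$, and let $\nu$ have a bounded density on $[0,\infty)$. There is an $\epsilon>0$ such that, with probability tending to one, some nonnegative $\rho'$ vanishing off $S$ has $|\hat\rho'|=|\hat\rho|$ and is farther than $\epsilon$ from every trivial associate of $\rho$.
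\end{theorem}

The support alone cannot give Theorem \ref{t:main}, because a slowly varying phase factor moves very little density across the boundary of $S$. The next theorem identifies everything that can go wrong. Divide a period of the Fourier grid into cubes of side $\ell$, allowing incomplete cubes at the edges. Let $\mathcal U_\ell$ be the set of maps that act on each cube in one of the two ways
\begin{equation}\label{types}
x_q\mapsto c\,x_q,\qquad x_q\mapsto c\,e(q\cdot r_0)\,\bar x_q ,
\end{equation}
with a constant $|c|=1$ that depends on the cube. The second way, the \emph{twin}, is allowed only if $\Omega=r_0-\Omega$ up to a null set. By (A1) there is at most one such $r_0$.

\begin{theorem}\label{t:support}
Let $\Omega$ be admissible with $\sigma<1/2$, and let $\nu$ be arbitrary. For all $\epsilon>0$ and $\ell$ there is a $\delta>0$ such that, with probability tending to one, every $\rho'$ that vanishes off $S$ and satisfies \eqref{fit} has $\|\hat\rho'-U\hat\rho\|_1\le\epsilon$ for some $U\in\mathcal U_\ell$.
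\end{theorem}

In solvent flattening \cite{wang} one also has rough experimental phases. We model these as $\psi_q=\exp i(\arg\hat\rho_q+\theta_q)$. The errors $\theta_q$ have a fixed symmetric law and are independent of $\rho$ and of each other, except that $\theta_{-q}=-\theta_q$. The boundedly many samples with $q\equiv-q$ play no role. The figure of merit is $\EE\cos\theta_q$.

\begin{theorem}\label{t:algorithm}
Let $\Omega$ be admissible with $\sigma<1/2$, let $\nu$ be arbitrary, and let the figure of merit be positive. For every $\epsilon>0$ there are $\delta>0$, a finite window $\Lambda\subset\ZZ^d$ and a bounded Lipschitz function $g$, all independent of $N$, with the following property. With probability tending to one, for all measured moduli $F$ with $\|F-|\hat\rho|\,\|\le\delta$, the estimate
\[
\tilde\rho=\mu1_S+\mathcal F^{-1}\Bigl[q\mapsto g\bigl((F_{q+k},\psi_{q+k})_{k\in\Lambda}\bigr)\Bigr]
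\]
satisfies $\|\tilde\rho-\rho\|\le\epsilon$.
\end{theorem}

The estimate costs $N$ evaluations of one fixed function and one fast Fourier transform.

\section{Stationary projections}

\subsection{Dimension}

Until Section 6 we work on the infinite Fourier lattice $\ZZ^d$. A \emph{field} is a family of random variables indexed by $\ZZ^d$. All fields, subspaces and operators are \emph{stationary}: they are covariant under a measure-preserving action of $\ZZ^d$ on the probability space. We enlarge that space by independent noise whenever necessary.

The bounded stationary operators on $\ell^2=\ell^2(\ZZ^d)$, or on finitely many copies of it, form a finite von Neumann algebra. Its faithful trace is $\tr X=\EE X_{00}$, summed over the copies. A closed subspace $M$ with projection $\Pi_M$ has dimension $\dim M=\tr\Pi_M$. A field acts as a diagonal operator, usually unbounded. By a theorem of Murray and von Neumann, the closed densely defined stationary operators form a $*$-algebra when sums and products are replaced by their closures. Images $XM$ and sums $M+M'$ will always mean closures. We use the following standard facts about this algebra (see \cite[Chapters 1 and 8]{luck}).
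\begin{itemize}
\item Rank and nullity ($\nul$) add up to the dimension of the domain. An operator has the same rank as its adjoint and its transpose.
\item Nested subspaces of equal dimension coincide almost surely.
\item An injective operator has an inverse on its closed range. The domain of any operator meets every subspace densely.
\item Nullity is upper semicontinuous for the norm $(\tr X^*X)^{1/2}$.
\end{itemize}
The same facts hold over $\RR$, where a complex subspace counts twice.

The \emph{Gaussian field on $M$} is $\Pi_M\eta$, where $\eta$ is a new white noise, real or circular complex according to $M$. If $XM=0$ and the rows of $X$ are summable, then $X$ annihilates this field as well.

Let $P$ be the support projection, $P_{qk}=\Sigma_{q-k}$. Put $A=P\ell^2$, and let $B=\bar P\ell^2$ be its complex conjugate. Both have dimension $\sigma$. They are dual under the bilinear pairing $[x,y]=\sum_qx_qy_q$. A nonzero trigonometric polynomial cannot vanish on $\Omega$, so the restriction of $A$ or $B$ to any finite set is onto. For a set $F$ of sites, $A(F)$ and $B(F)$ denote the subspaces of vectors that vanish on $F$. The Gaussian field on $A$ is denoted by $Z$.

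Let $\Psi$ and $\Psi'$ be the convolutions that correspond, in real space, to multiplication by smooth functions positive exactly on $\Omega$ and exactly off its closure. Their coefficients are summable, and their null spaces in $\ell^2$ are $A^\perp$ and $A$. For a field $x$, we write $Px=0$ to mean $\Psi x=0$, and $x\in A$ to mean $\Psi'x=0$. The conventions for $\bar P$ and $B$ are the conjugate ones.

\subsection{Polynomial families}

The first lemma is Kronecker's argument for matrix pencils.

\begin{lemma}\label{l:pencil}
Let $L_\lambda$ be a polynomial in $\lambda$ whose coefficients are stationary operators on a fixed subspace. Suppose that $\nul L_\lambda=\kappa$ for infinitely many $\lambda$. Then $\nul L_\lambda\ge\kappa$ for every $\lambda$. If equality holds at $\lambda_0$, then the values $x(\lambda_0)$ of the polynomial solutions of $L_\lambda x(\lambda)\equiv0$ are dense in $\ker L_{\lambda_0}$.
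\end{lemma}

\begin{proof}
Let $\mathcal N_m$ be the space of solutions of degree at most $m$. Evaluation at $\lambda_0$ has kernel $(\lambda-\lambda_0)\mathcal N_{m-1}$. Its image, which increases with $m$ and lies in $\ker L_{\lambda_0}$, therefore has dimension $\dim\mathcal N_m-\dim\mathcal N_{m-1}$.

Prescribe $x(\lambda_i)\in\ker L_{\lambda_i}$ at $m+1$ points of nullity $\kappa$, and interpolate. Then $L_\lambda x(\lambda)$ vanishes identically as soon as it vanishes at $\deg L$ further points. Hence $\dim\mathcal N_m\ge(m+1)\kappa-O(1)$, and the increments have limit at least $\kappa$.
\end{proof}

\begin{lemma}\label{l:zeroone}
Let $E$ be a random object with finitely many possible values, and let $g$ be the Gaussian field on a subspace determined by $E$. Let $L(g)$ be a stationary operator depending real-linearly on $g$. For any finite set of coordinates, the rank of the restriction of $\ker L(g)$ to those coordinates is almost surely a function of $E$.
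\end{lemma}

\begin{proof}
Let $g'$ be a conditionally independent copy of $g$. For real $\lambda$, let $r_\lambda$ be the rank in question for $L(g+\lambda g')$. These operators have the same law up to a scalar factor, so Lemma \ref{l:pencil} applies with equality at every real $\lambda$.

Let $r^*$ be the rank, over the rational functions of $\lambda$, of the restricted polynomial solutions. The rank of their values is at most $r^*$, with equality except at finitely many $\lambda$. So $r_\lambda\le r^*$ almost surely for each $\lambda$, and by Fubini's theorem equality holds for almost every $\lambda$. Since $\EE r_\lambda$ is constant, equality holds for every $\lambda$. Thus $r_1=r_{-1}$, and these two variables are independent given $E$.
\end{proof}

\subsection{Linearized constraints}

A \emph{polynomial relation} for a field $Y$ with values in $\RR^k$ is an identity $\Phi(Y)=h*\varphi(Y)=0$. Here $\varphi(Y)_q$ is a fixed vector of polynomials in finitely many of the $Y_{q+j}$, and $h$ is a deterministic summable matrix kernel. A finite list of relations is again a relation. Its derivative $D\Phi(Y)$ is a stationary operator.

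Suppose that distinct groups $X_1,\dots,X_t$ of the components of $Y$ can be generated in succession, each as the Gaussian field on a subspace $M_i$ determined by what came before. We then say that $Y$ has $\sum_i\dim M_i$ \emph{degrees of freedom}. The other components may depend on these in any stationary way.

\begin{lemma}\label{l:rank}
If $Y$ has finite moments of all orders, has $\kappa$ degrees of freedom, and satisfies a polynomial relation $\Phi(Y)=0$, then $\nul D\Phi(Y)\ge\kappa$.
\end{lemma}

This is a commutative counterpart of Jung's rank theorem for free entropy dimension \cite{jung}. It is proved in the Appendix. It allows us to differentiate an identity without knowing that its solutions depend smoothly, or even continuously, on the data. Any stationary set of sites may appear in the relations as a coefficient. To arrange this, include its indicator $\chi$ in $Y$ together with the relation $\chi^2=\chi$, whose linearization is $\dot\chi=0$.

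The next lemma plays the part of the stabilizer in linear versions of Kneser's theorem \cite{mz}.

\begin{lemma}\label{l:mult}
Let $b$ be a nowhere vanishing field, and let $y$ be one component of the Gaussian field on a subspace, generated after $b$. Suppose that $M\subset\ell^2$ satisfies $(y/b)M\subset M$. Then every site at which $y\neq0$ lies in a finite set $\Lambda$ with $1_\Lambda M\subset M$.
\end{lemma}

\begin{proof}
Put $f=y/b$, $\Pi=\Pi_M$, $g=f\Pi=\Pi f\Pi$ and $h=\Pi f(1-\Pi)$. Since $f$ is normal, $g^*g=gg^*+hh^*$. Hence $(1+g^*g)^{-1}\le(1+gg^*)^{-1}$. The two sides have equal trace, so they are equal and $h=0$. Thus $\Pi$ commutes with $f$, and so with the indicators of its level sets.

It remains to see that the level sets with nonzero value are finite. Let $K$ be the closed range of the conditional covariance of $y$. A Gaussian variable vanishes with positive probability only if its variance is zero. So $f_q=f_k$ implies that $x_q/b_q=x_k/b_k$ for all $x\in K$. The vectors $x\in K$ with $x/b\in\ell^2$ are dense in $K$. If $y_q\ne0$, one of them has $x_q\neq0$, and the level set through $q$ is finite.
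\end{proof}

\section{Fixed points and curvature}

From now until Section 7, $\Omega$ is admissible and $\sigma<1/2$. For fields $a\in A$ and $b\in B$, define
\[
T(a,b)=bA+aB,\qquad
\mathcal W(a,b)=\{\omega\in\ell^2:\ Pa\omega=0,\ \bar Pb\omega=0\}.
\]
The second space is the annihilator of the first. We abbreviate $T=T(Z,\bar Z)$ and $\mathcal W=\mathcal W(Z,\bar Z)$. These two spaces are closed under conjugation, and we write $T_\RR$ and $\mathcal W_\RR$ for their real parts.

The space $T_\RR$ consists of the first order changes $2\re(\bar Z\dot Z)$ of the intensity, for $\dot Z\in A$. If $\omega\in\mathcal W_\RR$, then $\omega Z$ is radial at every site and is annihilated by $P$. So $\mathcal W_\RR$ parametrizes the space $\ker\pi_{\rm S}\cap\ker\pi_{\rm F}$ of fixed points of the linearized difference map in \cite{elser}. The second order change of $\sum_q\omega_q|Z_q|^2$ is the quadratic form of $P\omega P$. This operator is the curvature in the direction of the fixed point.

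\begin{proposition}\label{p:curv}
\begin{itemize}
\item[(i)] $\dim T=2\sigma$.
\item[(ii)] If $\omega$ is the Gaussian field on $\mathcal W_\RR$, then $P\omega P$ is injective on $A$.
\item[(iii)] $T$ contains no nonzero finitely supported vector.
\end{itemize}
\end{proposition}

Part (ii) is where $d\ge2$ matters. For an interval in one dimension, $P\omega P$ vanishes identically. We first treat a special pair $(a,b)$ in which $a$ has nearly as many zeros as possible, and then deform it to $(Z,\bar Z)$.

\subsection{A periodic set of zeros}

Periodic sets are made stationary by a uniformly random shift.

\begin{lemma}\label{l:periodic}
For arbitrarily large primes $p$ there are a sublattice $\Gamma\subset\ZZ^d$ of index $p$ and an integer-valued function $n\geq 0$ on $\TT^d$, with mean $p\sigma$ and essential maximum $n^*<p/2$, such that the following hold.
\begin{itemize}
\item[(a)] If $F$ is a union of $t$ cosets of $\Gamma$, then $\dim A(F)=\dim B(F)=p^{-1}\int(n-t)_+$.
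\item[(b)] If $E$ is a union of $n^*-1$ cosets, then $1_EA$ contains no nonzero finitely supported vector.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a trigonometric polynomial $\phi\ge1_\Omega$ with mean below $1/2$ and frequencies of length at most $R$. By (A2) there is a primitive vector $k_0$, longer than $R$, with a nonzero multiple $k_1$ such that $\Sigma_{k_1}\neq0$. Choose $w\in\ZZ^d$ orthogonal to $k_0$, but to no nonzero lattice vector of length at most $R$. For a large prime $p$, let $H\subset\TT^d$ be the subgroup generated by $w/p$, and let $\Gamma$ be its annihilator. Put
\[
H(r)=\{h\in H:r+h\in\Omega\},\qquad n(r)=|H(r)| .
\]
No nonzero frequency of $\phi$ lies in $\Gamma$, so $n\le p\int\phi<p/2$. On the other hand $k_1\in\Gamma$, so $n$ has the large Fourier coefficient $p\Sigma_{k_1}$. Consequently $n\le n^*-2$ on a set of positive measure.

For $x\in\ell^2$ and a coset $j$ of $\Gamma$, put $x^{(j)}(r)=\sum_{q\in j}x_qe(-q\cdot r)$. If $x\in A$, then $f=\sum_jx^{(j)}$ is an arbitrary element of $L^2(\Omega)$, and
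\begin{equation}\label{bloch}
x^{(j)}(r)=p^{-1}\sum_{h\in H(r)}e(j\cdot h)f(r+h).
\end{equation}
The matrix $(e(j\cdot h))$ is the $p\times p$ Fourier matrix. By Chebotarev's theorem all its minors are nonzero \cite{tao}. The conditions defining $A(F)$ therefore leave $(n(r)-t)_+$ free parameters at each $r\in\TT^d/H$. This proves (a).

For (b), fix a set $H_0$ with at most $n^*-2$ elements that equals $H(r)$ on a set of positive measure. Let $V$ be the span of the vectors $(e(j\cdot h))_{j\subset E}$ with $h\in H_0$. Let $z\in1_EA$ be finitely supported. By \eqref{bloch}, the vector $(z^{(j)}(r))_{j\subset E}$ lies in $V$ on a set of positive measure. It is a trigonometric polynomial, so it lies in $V$ for all $r$. Since $z^{(j)}(r+h)=e(-j\cdot h)z^{(j)}(r)$, averaging over $H$ against a character shows that each coordinate projection of this vector also lies in $V$. By Chebotarev's theorem $V$ contains no coordinate vector, because $|H_0|<n^*-1$. Hence $z=0$.
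\end{proof}

Fix $E$ as in (b). By (a), $0<\dim A(E)\le1/p$, and adding any further coset to $E$ reduces this dimension to zero. Let $a$ and $b$ be the Gaussian fields on $A(E)$ and $B$, independent given $E$. Almost surely $a$ vanishes exactly on $E$, and $b$ vanishes nowhere.

\subsection{The special pair}

\begin{lemma}\label{l:regular}
The map $(x,y)\mapsto bx-ay$ is injective on $A\oplus B$. Hence $\dim\mathcal W(a,b)=1-2\sigma$.
\end{lemma}

\begin{proof}
The kernel $\mathcal N$ lies in $A(E)\oplus B$, because $a=0$ on $E$. Put $M=bA(E)+aB$, so that
\begin{equation}\label{dimM}
\dim M=\dim A(E)+\sigma-\dim\mathcal N\le\sigma+1/p .
\end{equation}
Let $(x,y)$ be the Gaussian field on $\mathcal N$. Then $(a,b,x,y)$ has $\dim A(E)+\sigma+\dim\mathcal N$ complex degrees of freedom. It satisfies $a,x\in A(E)$, $b,y\in B$ and $bx=ay$. By Lemma \ref{l:rank}, the map
\[
(\dot a,\dot b,\dot x,\dot y)\mapsto b\dot x-a\dot y+x\dot b-y\dot a
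\]
on $(A(E)\oplus B)^2$ has rank at most $\dim M$. Its range contains $M$, so $xB+yA(E)\subset M$. Since $x=(y/b)a$, this says that $(y/b)M\subset M$.

Suppose that $\mathcal N\ne0$, and let $C$ be the zero set of $y$. This is the set on which the second component of every vector of $\mathcal N$ vanishes. By Lemma \ref{l:zeroone} it is a function of $E$, and so it is a union of cosets of $\Gamma$. Since $B(C)\ne0$, it contains fewer than $n^*$ cosets.

By Lemma \ref{l:mult}, each $q\notin C\cup E$ lies in a finite set $\Lambda$ with $1_\Lambda M\subset M$. Now $1_\Lambda M\supset1_\Lambda aB=\ell^2(\Lambda\setminus E)$. Therefore $M$ contains $\ell^2((C\cup E)^c)$, and with it the orthogonal subspace $1_{C\setminus E}\,aB$. If $C\setminus E$ consists of $t$ cosets, the latter has dimension
\[
p^{-1}\int\min(t,n)\ge\sigma-(n^*-t)/p .
\]
Adding the two dimensions gives
\[
\dim M\ge1-\frac{n^*-1+t}p+\sigma-\frac{n^*-t}p=\sigma+\frac{p-2n^*+1}p .
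\]
As $2n^*<p$, this contradicts \eqref{dimM}.
\end{proof}

\begin{lemma}\label{l:special}
If $\omega$ is the Gaussian field on $\mathcal W(a,b)$, then $P\omega P$ has nullity at most $1/p$ on $A$.
\end{lemma}

\begin{proof}
The nullity $\kappa$ is also the dimension of the kernel $K\subset B$ of the transpose $\bar P\omega\bar P$. Let $y$ be the Gaussian field on $K$, and let $D=\{q\in E:y_q=0\}$. Then $K\subset B(D)$. The bilinear form $[\omega x,y']$ on $A\times B(D)$ has right kernel $K$. Its left kernel $K^+\subset A$ therefore has dimension
\begin{equation}\label{Kplus}
\dim K^+=\sigma-\dim B(D)+\kappa .
\end{equation}

The field $(a,b,\omega,y)$ has $\dim A(E)+\sigma+(1-2\sigma)+\kappa$ complex degrees of freedom. It satisfies $a\in A(E)$, $b\in B$, $y\in B(D)$ and
\[
P(a\omega)=0,\qquad \bar P(b\omega)=0,\qquad\bar P(y\omega)=0 .
\]
The linearization of these three equations is a map
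\[
A(E)\oplus B\oplus\ell^2\oplus B(D)\longrightarrow A\oplus B\oplus B .
\]
By Lemma \ref{l:rank} its rank is at most $2\sigma+\dim B(D)-\kappa$. The annihilator of its range in $B\oplus A\oplus A$ thus has dimension at least $\dim K^+$. By varying $\dot\omega$, $\dot b$ and $\dot y$ in turn, we see that every $(y_1,x_1,x_2)$ in this annihilator satisfies
\begin{equation}\label{ann}
ay_1+bx_1+yx_2=0,\qquad x_1\in K^+,\qquad x_2\in K^+ .
\end{equation}
By Lemma \ref{l:regular}, $x_2$ determines the triple. Comparing dimensions, $x_2$ ranges over a dense subspace of $K^+$.

Restrict \eqref{ann} to $E$, where $a=0$. It shows that $M=1_EK^+$ satisfies $(y/b)M\subset M$. By Lemma \ref{l:mult}, each site of $E\setminus D$ lies in a finite set $\Lambda$ with $1_\Lambda M\subset M\subset1_EA$. Lemma \ref{l:periodic}(b) forces $1_\Lambda M=0$. Hence $K^+\subset A(E\setminus D)$, and
\[
\dim K^+\le\dim A(E)+\dim1_DA=\dim A(E)+\sigma-\dim B(D).
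\]
With \eqref{Kplus} this gives $\kappa\le\dim A(E)\le1/p$.
\end{proof}

\subsection{Deformation to the Gaussian field}

\begin{proof}[Proof of Proposition \ref{p:curv}]
Let $X$ and $X'$ be independent copies of $Z$, independent of $E$. Write $X=X_0+X_1$, where $X_0$ and $X_1$ are the Gaussian fields on $A(E)$ and on its orthogonal complement in $A$. Put
\[
a_\lambda=X_0+\lambda X_1+\lambda^2X',\qquad
b_\lambda=\bar X'+\lambda\bar X_1+\lambda^2\bar X_0 .
\]
For $|\lambda|=1$, the field $a_\lambda$ has the law of $\sqrt2Z$, and $b_\lambda=\lambda^2\bar a_\lambda$. For $\lambda=0$ we have the special pair.

(i) The operator $L_\lambda\omega=(Pa_\lambda\omega,\bar Pb_\lambda\omega)$ has nullity $1-\dim T\ge1-2\sigma$ on the unit circle. It has nullity $1-2\sigma$ at $\lambda=0$. By Lemma \ref{l:pencil} the two are equal.

(ii) Let $\kappa$ be the nullity of $P\omega P$ on $A$ when $\omega$ is the complex Gaussian field on $\mathcal W$. We claim that the nullity is at least $\kappa$ for every field $\omega=V\eta$, where $V$ is bounded with range in $\mathcal W$, and $\eta$ is complex white noise independent of $Z$ and $V$. Indeed, we may assume that $V$ is a contraction. With a further noise $\eta'$, the field
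\[
V\eta+\zeta(\Pi_{\mathcal W}-VV^*)^{1/2}\eta'
\]
is distributed as the Gaussian field on $\mathcal W$ whenever $|\zeta|=1$. Lemma \ref{l:pencil} at $\zeta=0$ proves the claim.

By (i) and Lemma \ref{l:pencil}, the values at $0$ of the polynomial solutions of $L_\lambda\omega(\lambda)\equiv0$ are dense in $\mathcal W(a,b)$. Invert the evaluation map on the spectral subspaces where it is bounded below. This gives polynomials $V_m(\lambda)$ with bounded coefficients such that $L_\lambda V_m(\lambda)=0$, and such that the $V_m(0)$ are projections converging to $\Pi_{\mathcal W(a,b)}$ in the norm $(\tr X^*X)^{1/2}$.

Put $\omega_m(\lambda)=V_m(\lambda)\eta$. By the claim, $P\omega_m(\lambda)P$ has nullity at least $\kappa$ on the unit circle. The proof of Lemma \ref{l:pencil} uses only this lower bound, so the same is true at $\lambda=0$. As $m\to\infty$, $\omega_m(0)$ converges in mean square to the Gaussian field on $\mathcal W(a,b)$. Upper semicontinuity and Lemma \ref{l:special} give $\kappa\le1/p$. Since $p$ is arbitrarily large, $\kappa=0$.

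Finally, let $\omega_1,\omega_2$ be conditionally independent Gaussian fields on $\mathcal W_\RR$. The nullity of $P(\omega_1+\lambda\omega_2)P$ is the same for all real $\lambda$, and it is zero for $\lambda=i$. By Lemma \ref{l:pencil} it is zero for real $\lambda$.

(iii) The space $T$ contains a nonzero vector supported in a finite set $F$ exactly when the restriction of $\mathcal W$ to $F$ is not onto. By Lemma \ref{l:zeroone} this event has probability zero or one. Suppose that it has probability one, with $F$ minimal. Then every translate of $F$ is the exact support of a vector of $T$. These vectors are linearly independent, since their lexicographically last sites are distinct. A large cube $\Lambda$ thus supports a subspace of $T$ of ordinary dimension $(1-o(1))|\Lambda|$. This gives $\dim T=1$, contradicting (i).
\end{proof}

\section{Uniqueness on the infinite lattice}

\begin{proposition}\label{p:unique}
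Let $Z'$ be any field, jointly stationary with $Z$, such that $Z'\in A$ and $|Z'|=|Z|$. Then almost surely there is a constant $|c|=1$ such that either $Z'=cZ$, or $\Omega=r_0-\Omega$ up to a null set and $Z'_q=c\,e(q\cdot r_0)\bar Z_q$.
\end{proposition}

\begin{proof}
Dimensions are real in this proof. Note that $Z'$ has all moments. Put $u=Z'/Z$, a field of modulus one.

\emph{Common fixed points.} The pair $(Z,Z')$ has $2\sigma$ degrees of freedom. By Lemma \ref{l:rank}, the map $(\dot Z,\dot Z')\mapsto\re(\bar Z\dot Z-\bar Z'\dot Z')$ on $A\oplus A$ has rank at most $4\sigma-2\sigma$. Its range contains $T_\RR$, which has dimension $2\sigma$. Hence
\begin{equation}\label{tangent}
T(Z',\bar Z')\subset T .
\end{equation}
Let $\omega$ be the Gaussian field on $\mathcal W_\RR$, generated after $Z$ and $Z'$. By \eqref{tangent},
\begin{equation}\label{common}
P(\omega Z)=0,\qquad P(\omega Z')=0 .
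\end{equation}
By Proposition \ref{p:curv}(ii), $P\omega P$ has an inverse $G$ on $A$. Extend $G$ by zero on $A^\perp$. It is self-adjoint, and its closed range is $A$.

\emph{Common curvature.} Fix $k\in\ZZ^d$, and let $\chi$ be the indicator of the sites $q$ with $u_q=u_{q+k}$. The field $(Z,Z',\omega,\chi)$ has $2\sigma+(1-2\sigma)=1$ degree of freedom. It satisfies $Z,Z'\in A$, the equations \eqref{common}, and
\begin{equation}\label{further}
|Z|^2=|Z'|^2,\qquad \chi_q\,(Z'_qZ_{q+k}-Z_qZ'_{q+k})=0 .
\end{equation}
By Lemma \ref{l:rank}, the linearized system has a solution space of dimension at least one. The linearization of \eqref{common} reads
\[
\dot Z=-GZ\dot\omega,\qquad\dot Z'=-GZ'\dot\omega .
\]
So a solution is determined by $\dot\omega$, which must range over a dense subspace of the real $\ell^2$. The linearizations of \eqref{further} therefore hold as operator identities in $\dot\omega$. The first of them is
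\begin{equation}\label{green}
\bar ZGZ+Z\bar G\bar Z=\bar Z'GZ'+Z'\bar G\bar Z' .
\end{equation}
The second says that $\dot Z'/Z'-\dot Z/Z$ takes equal values at $q$ and $q+k$ whenever $u$ does. Since $k$ is arbitrary, every vector in the range of $Z^{-1}(\bar uGu-G)Z$ is constant on the level sets of $u$.

\emph{Infinite level sets.} Let $\chi_\infty$ be the indicator of the union of the infinite level sets of $u$. A square-summable vector that is constant on an infinite set vanishes there. Hence $\chi_\infty(\bar uGu-G)=0$, which says that $\chi_\infty G$ commutes with $u$. It then commutes with the indicator of any union of level sets, and in particular with $\chi_\infty$. So $\chi_\infty G=\chi_\infty G\chi_\infty$ is self-adjoint, and $\chi_\infty$ commutes with $G$ and therefore with $P$.

By (A1), a diagonal operator that commutes with $P$ is constant. Thus $\chi_\infty$ is identically one or identically zero. On the first event $u$ commutes with $G$, hence with $P$, and so it is constant.

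\emph{Finite level sets.} On the second event, put
\[
\Delta=\bar ZGZ-Z'\bar G\bar Z' .
\]
Then $\bar u\Delta u=\bar Z'GZ'-Z\bar G\bar Z$, which equals $\Delta$ by \eqref{green}. The closed range of $\Delta$ is therefore invariant under the indicators of the level sets of $u$, all of which are finite. This range lies in $\bar ZA+Z'B$, and so in $T$ by \eqref{tangent}. By Proposition \ref{p:curv}(iii), $\Delta=0$.

With $v=Z'/\bar Z$ this reads $G=v\bar G\bar v$. Comparing ranges gives $P=v\bar P\bar v$, that is,
\[
\Sigma_k=v_{q+k}\,\bar v_q\,\bar\Sigma_k\qquad\text{for all }q,k .
\]
So $v_{q+k}\bar v_q$ is independent of $q$ whenever $\Sigma_k\ne0$, and by (A1) for all $k$. Hence $v_q=c\,e(q\cdot r_0)$ for some $c$ and $r_0$. The displayed equation now says that $\Omega=r_0-\Omega$ up to a null set.
\end{proof}

\section{Stability on finite grids}

\subsection{Local statistics}

Write $\rho^0=\rho-\mu1_S$. The function $1_S$ is approximated in $\|\cdot\|$ by fixed trigonometric polynomials, and therefore
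\begin{equation}\label{meanfield}
\|\mathcal F1_S\|_1\to0 .
\end{equation}
The covariance and pseudo-covariance of $\hat\rho^0_q$ and $\hat\rho^0_{q'}$ are $N^{-1}\sum_{r\in S}e((q\mp q')\cdot r)$. For a fixed frequency $k$, this sum tends to $\Sigma_k$. Its mean square over all frequencies is at most $1/N$.

Choose $q$ and $q'$ independently and uniformly in a period. By Lindeberg's theorem, the windows $(\hat\rho^0_{q+k})_k$ and $(\hat\rho^0_{q'+k})_k$ converge in law to independent copies of $Z$. It follows that the following limits hold in probability.
\begin{itemize}
\item[(T1)] Given $\rho$, the law of $(\hat\rho^0_{q+k})_k$ for uniform $q$ converges to that of $Z$. Also $N^{-1}\sum_r\rho_r\to\mu\sigma$ and $\|\rho^0\|^2\to\sigma$.
\end{itemize}
By \eqref{meanfield}, $\hat\rho$ has the same limiting law. Since $\EE|Z_0|^2=\sigma$, (T1) also implies that $|\hat\rho^0_q|^2$ is uniformly integrable.

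There are events of probability tending to one such that every sequence of objects chosen from them satisfies (T1). We call such sequences \emph{typical}. To prove Theorems \ref{t:main} and \ref{t:support}, it suffices to take a typical sequence, and competitors $\rho'$ with $\||\hat\rho'|-|\hat\rho|\|\to0$, and to show that the error tends to zero along a subsequence.

\begin{proof}[Proof of Theorem \ref{t:support}]
For uniform $q$, the field $(\hat\rho_{q+k},\hat\rho'_{q+k})_k$ is stationary and has bounded second moments. Along a subsequence it converges in law to a stationary pair $(Z,Z')$ with $|Z'|=|Z|$. The relation $\Psi'\hat\rho'=0$ holds exactly on each grid, and it passes to the limit because $\Psi'$ has summable coefficients. So Proposition \ref{p:unique} applies.

For the cube of side $\ell$ with corner $q$, consider the least $\ell^1$ distance between $\hat\rho'$ and an image of $\hat\rho$ under \eqref{types}. This is a continuous function of the window, with linear growth, and it vanishes on $(Z,Z')$. Its average over all $q$ therefore tends to zero. So does its average over the corners of our partition, which form a fixed positive fraction of all $q$. The incomplete cubes contribute $o(1)$ by the Cauchy--Schwarz inequality.
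\end{proof}

\begin{proof}[Proof of Theorem \ref{t:algorithm}]
On the infinite lattice put $\psi=e^{i\theta}Z/|Z|$, with independent errors $\theta$. Let $Z'$ be a conditionally independent copy of $Z$ given $(|Z|,\psi)$. Proposition \ref{p:unique} applies to $(Z,Z')$.

The field $Z$ is mixing, because $\Sigma_k\to0$. The averages of $Z\bar\psi$ over large cubes therefore converge to $\EE|Z_0|\,\EE\cos\theta_0>0$. The same holds for $Z'\bar\psi$, since $(Z',\psi)$ has the same law as $(Z,\psi)$. The averages of $e(q\cdot r_0)\bar Z_q\bar\psi_q$ tend to zero in mean square, since $\bar Z\bar\psi$ is centred and its correlations decay. This rules out the twin, and it forces $c=1$.

Thus $Z'=Z$, which means that $Z_0$ is a function of $(|Z|,\psi)$. Approximate it within $\epsilon/3$ in $L^2$ by a bounded Lipschitz function $g$ of finitely many coordinates. The convergence in (T1) holds jointly with the errors $\theta$. Together with uniform integrability, it shows that $\|\tilde\rho-\rho\|\le\epsilon/2$ with probability tending to one when $F=|\hat\rho|$. Changing $F$ by $\delta$ changes $\tilde\rho$ by at most a constant times $\delta$.
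\end{proof}

\subsection{Positivity}

Assume now the hypotheses of Theorem \ref{t:main}. The maps in $\mathcal U_\ell$ are so few that, on a typical object, each of them acts as it would on an independent sample. On an independent sample, mixing several voxels produces negative values.

Let $\mathcal U'_\ell\subset\mathcal U_\ell$ consist of the maps whose constants are $\ell$th roots of unity. It has at most $(2\ell)^{(1+o(1))N/\ell^d}$ elements. To each of them attach the real contraction $O=1_S\re\mathcal F^{-1}U\mathcal F$ of $\RR^S$, and the two functions
\begin{equation}\label{twofun}
\|O\rho^0\|,\qquad\|(\mu1_S+O\rho^0)_-\| .
\end{equation}
These are convex and $1$-Lipschitz in $\rho$.

Given $\gamma>0$, truncate the voxel values at a level $R$ so high that $\rho$ changes by at most $\gamma/3$, both in expectation and with probability tending to one. For independent variables in $[0,R]$, Talagrand's inequality \cite{talagrand} says that such a function deviates from its mean by more than $\gamma/3$ with probability at most $C\exp(-c\gamma^2N/R^2)$. By a union bound we may add a second requirement to the definition of a typical sequence.
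\begin{itemize}
\item[(T2)] For each $\gamma>0$ and each sufficiently large fixed $\ell$, all the functions \eqref{twofun} with $U\in\mathcal U'_\ell$ are eventually within $\gamma$ of their expectations.
\end{itemize}

\begin{lemma}\label{l:rows}
Let $\xi_j$ be independent, with $\mu+\xi_j$ distributed as $\nu$. If a sequence of real vectors $c$ satisfies $\sum_jc_j^2\to1$ and $\EE(\mu+\sum_jc_j\xi_j)_-\to0$, then $\max_jc_j\to1$.
\end{lemma}

\begin{proof}
Order the entries by decreasing modulus, and pass to a subsequence along which each converges. Denote the limits by $c_j$ again. By Lindeberg's theorem, the sums converge in law to $\sum c_j\xi_j$ plus an independent Gaussian of variance $1-\sum c_j^2$. The limit is at least $-\mu$, so $\sum c_j^2=1$.

Choose $b>2\mu$ in the support of $\nu$. With positive probability, any finite number of the $\xi_j$ are close to $-\mu$ where $c_j>0$ and close to $b-\mu$ where $c_j<0$, while the centred remainder is nonpositive. Hence
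\[
\mu\sum_j(c_j)_++(b-\mu)\sum_j(c_j)_-\le\mu .
\]
So $\sum|c_j|\le1$, and there is a single nonzero entry, of modulus one. It is $+1$ because $b-\mu>\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take a typical sequence and nonnegative competitors as above. By the proof of Theorem \ref{t:support} and (T2), we may let $\ell\to\infty$ so slowly that there are $U\in\mathcal U'_\ell$ with $\|\hat\rho'-U\hat\rho\|_1\to0$, and with the functions \eqref{twofun} within $o(1)$ of their expectations.

Put $\rho'^0=\rho'-\mu1_S$. Positivity gives $\hat\rho'_0=|\hat\rho'_0|$, so $N^{-1}\sum\rho'_r\to\mu\sigma$. Also $\|\rho'\|-\|\rho\|\to0$. It follows that
\[
\|\rho'^0\|^2=\|\rho'\|^2-2\mu N^{-1}\sum_r\rho'_r+\mu^2|S|/N\to\sigma .
\]
By \eqref{meanfield}, $\|\hat\rho'^0-U\hat\rho^0\|_1\to0$. These two vectors have the same limiting norm, and $|U\hat\rho^0|^2=|\hat\rho^0|^2$ is uniformly integrable. So their difference is asymptotically orthogonal to $U\hat\rho^0$, and
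\begin{equation}\label{strong}
\|\hat\rho'^0-U\hat\rho^0\|\to0,\qquad\text{whence}\qquad\|\rho'^0-O\rho^0\|\to0 .
\end{equation}
The two functions \eqref{twofun} therefore tend to $\sqrt\sigma$ and $0$, and so do their expectations. The first limit gives $N^{-1}\sum_{r,s}O_{rs}^2\ge\sigma-o(1)$. The rows of $O$ have Euclidean length at most one, so all but $o(N)$ of them have length $1-o(1)$. By the second limit and Lemma \ref{l:rows}, all but $o(N)$ rows contain an entry $1-o(1)$.

For a real object $x$ we have $(U\hat x)_q=u_q\hat x_q+w_q\hat x_{-q}$, with $|u_q|^2+|w_q|^2=1$. Let $\alpha(t)=N^{-1}\sum_qu_qe(-q\cdot t)$, and define $\beta$ from $w$ in the same way. Then
\[
O_{rs}=\re\alpha(r-s)+\re\beta(r+s),\qquad\sum_t\bigl(|\alpha(t)|^2+|\beta(t)|^2\bigr)=1 .
\]
For fixed $\gamma>0$, at most $2^d\gamma^{-4}$ pairs $(r,s)$ have both $|\alpha(r-s)|\ge\gamma$ and $|\beta(r+s)|\ge\gamma$. So along a subsequence there are grid points $t$ with $\alpha(t)\to1$ or with $\beta(t)\to1$. All the remaining coefficients then have total square $o(1)$.

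In the first case, $u_qe(-q\cdot t)\to1$ and $w\to0$ in $\|\cdot\|$. By uniform integrability and \eqref{strong}, $\rho'^0$ is within $o(1)$ of $r\mapsto\rho^0_{r-t}$. The large entry of row $r$ must lie in column $r-t$, so $r-t\in S$ for all but $o(N)$ points $r\in S$. Hence $1_S$ is within $o(1)$ of its own translate, and $\rho'$ is within $o(1)$ of $r\mapsto\rho_{r-t}$. The second case is identical, with $t-r$ in place of $r-t$.
\end{proof}

\section{The critical support fraction}

Above $1/2$ the solution sets have positive dimension, but this alone does not make them large. We show that each of them meets the closure of one fixed set of low dimension, which a random object avoids. The count of cubes is Vitushkin's method \cite{yc}.

\begin{proof}[Proof of Theorem \ref{t:converse}]
Let $n=|S|$. Let $I:\RR^S\to\RR^m$ be the quadratic map that lists the intensities, one for each pair $\pm q$. Thus $m=N/2+O(1)$. Define symmetric matrices $Q_\omega$ by $x\cdot Q_\omega x=\omega\cdot I(x)$. For $c\in\RR^S$ and $F\subset S$, put
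\[
Y_F=\{(x,\omega)\in\RR^F\times\RR^m:\ x+Q_\omega x=c\ \text{ on }F\}.
\]
By Sard's theorem we can fix $c$ so that every $Y_F$ has dimension at most $m$. Let $X_F\subset\RR^S$ be the projection of $Y_F$, and let $X=\bigcup_FX_F$.

Minimize $|x-c|^2+\lambda|I(x)-I(\rho)|^2$ over the nonnegative orthant. A minimizer with support $F$ lies in $X_F$. As $\lambda\to\infty$ the minimizers stay bounded, and they accumulate at a nonnegative $\rho'$ with $I(\rho')=I(\rho)$. So $\rho'$ lies in the closure of $X$. With probability tending to one, $\|\rho'\|=\|\rho\|\le R$ for a constant $R$.

Tile $\RR^S$ by closed cubes of side $\epsilon<1$. After a generic shift of the tiling, $X$ misses every face of codimension greater than $m$. If a cube meets $X_F$, choose a face of least dimension that meets $X_F$. The boundary of this face misses $X_F$. So the face contains a connected component of the intersection of $X_F$ with the affine span of the face.

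That intersection is the projection of a set defined by equations of degree at most two in at most $n+m$ variables. By Milnor's bound \cite{milnor} it has at most $3^{n+m}$ components. At most $C^N\epsilon^{-m}$ of the affine spans of codimension at most $m$ meet the ball $\|x\|\le R+2$, where $C$ is independent of $\epsilon$ and $N$. Each such face belongs to at most $2^m$ cubes, and there are $2^n$ sets $F$. After increasing $C$, at most $C^N\epsilon^{-m}$ cubes meet $X$ within the ball $\|x\|\le R+1$.

If $\rho'$ is within $\epsilon$ of a trivial associate of $\rho$, then $\rho$ lies in one of $2N\,C^N\epsilon^{-m}$ fixed balls of radius $3\epsilon$ in $\RR^S$. Since $\nu$ has a bounded density, each ball has probability at most $C^N\epsilon^n$. Finally $(n-m)/N\to\sigma-1/2>0$. For small fixed $\epsilon$, the total probability tends to zero.
\end{proof}

For an exponential or half-normal voxel distribution, for example, Theorems \ref{t:main} and \ref{t:converse} together locate the threshold at exactly $\sigma=1/2$, for every admissible envelope. The correlations that distinguish the fixed support ensemble from the random matrix ensemble do not move it.

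Several things are not proved here. The argument is by compactness, so it gives no formula for $\delta$ in terms of $\epsilon$, and no bound on the window in Theorem \ref{t:algorithm}. Theorem \ref{t:main} is a uniform modulus of continuity and not a Lipschitz estimate. It assumes the exact envelope and independent voxels, and it does not conflict with the ill conditioning of loosely supported or smoothed images in \cite{begm}. The case $\sigma=1/2$ is left open. So is the question whether the difference map, or any efficient algorithm, reaches the threshold with no initial phases at all.

\appendix
\section*{Appendix}

We prove Lemma \ref{l:rank} by comparing two estimates of the information in a noisy copy of $Y$, in the spirit of information dimension \cite{wv,gk}. Let $\eta$ be independent white noise with values in $\RR^k$, and put
\[
Y^\epsilon=Y+\epsilon\eta,\qquad m(\epsilon)=\EE\bigl|Y_0-\EE[Y_0\mid Y^\epsilon]\bigr|^2 .
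\]
Write $J=D\Phi(Y)$ and $\|X\|_2^2=\tr X^*X$. The moment assumption gives $\|J\|_2<\infty$.

\emph{Upper bound.} Fix $\gamma>0$. For small $t>0$, the bounded operator $V=(J^*J+t)^{-1}J^*$ satisfies
\[
\|1-VJ\|_2^2<\nul J+\gamma .
\]
Consider the operators of finite range whose entries are bounded continuous functions of finitely many values of $Y$. They form a $*$-algebra that is strongly dense in the algebra of bounded stationary operators determined by $Y$. We may therefore take $V=V(Y)$ to be of this kind, keeping the inequality.

Estimate $Y$ by one Newton step, $\tilde Y=Y^\epsilon-V(Y^\epsilon)\Phi(Y^\epsilon)$. Since $\Phi(Y)=0$, we have $\Phi(Y^\epsilon)=\epsilon J\eta+O(\epsilon^2)$ in $L^2$ at each site. By dominated convergence,
\[
\epsilon^{-1}(\tilde Y-Y)_0\to\bigl((1-VJ)\eta\bigr)_0\quad\text{in }L^2 .
\]
The mean square of the limit is $\|1-VJ\|_2^2$. Hence $\limsup_{\epsilon\to0}m(\epsilon)/\epsilon^2\le\nul J$.

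For a cube $\Lambda$, let $m_\Lambda(t)$ be the least total mean square error in estimating $Y_\Lambda$ from $Y^t_\Lambda$. By martingale convergence, $m_\Lambda(t)/|\Lambda|\to m(t)$ as the cube grows. The formula of Guo, Shamai and Verd\'u \cite{gsv} expresses the mutual information as
\[
\mathcal I(Y_\Lambda;Y^\epsilon_\Lambda)=\int_\epsilon^\infty m_\Lambda(t)\,t^{-3}\,dt .
\]
Therefore
\begin{equation}\label{upper}
\lim_{\Lambda}\frac{\mathcal I(Y_\Lambda;Y^\epsilon_\Lambda)}{|\Lambda|}\le(\nul J+o(1))\log\frac1\epsilon\qquad(\epsilon\to0).
\end{equation}

\emph{Lower bound.} In terms of differential entropy, the information is $h(Y^\epsilon_\Lambda)-h(\epsilon\eta_\Lambda)$. Expand the first term by the chain rule, taking the noisy versions of $X_1,\dots,X_t$ in order and the other components last. Conditioning can only decrease entropy. So we may condition the $i$th term on everything generated before $X_i$, and the last term on $Y$.

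The last term then cancels against its own noise. The $i$th term becomes the entropy of a Gaussian vector, and
\[
\mathcal I(Y_\Lambda;Y^\epsilon_\Lambda)\ge\frac12\sum_i\EE\log\det\bigl(1+\epsilon^{-2}1_\Lambda\Pi_{M_i}1_\Lambda\bigr).
\]
For a complex subspace the real covariance carries a factor $1/2$, which does not affect the limit. For $0\le x\le1$ we have $\log(1+x/\epsilon^2)\ge x\log(1+1/\epsilon^2)$. The expected trace of $1_\Lambda\Pi_{M_i}1_\Lambda$ is $|\Lambda|\dim M_i$. The right side is thus at least $|\Lambda|\,(\kappa\log(1/\epsilon)-O(1))$. Comparison with \eqref{upper} gives $\nul J\ge\kappa$. \qed

\end{document}
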